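# On the Cost of Coloring Bounds in Maximum Clique Algorithms: hereditary chromatic gap one can force $n^{\Omega(\log n)}$ branching steps

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Most practical algorithms for the Maximum Clique Problem (MCP) branch on vertices and prune with vertex colorings. Lavnikevich showed that they need $2^q$ steps on the join of $q$ five-cycles, a graph whose chromatic gap (chromatic number minus clique number) is $q$. We ask whether the search tree can be kept polynomial when every induced subgraph has a small gap.

It cannot. We construct $n$-vertex graphs in which every induced subgraph has gap at most one, and on which every such algorithm needs $n^{\Omega(\log n)}$ steps, even with optimal colorings. Among graphs with odd holes and odd antiholes of bounded length, in which every induced subgraph has gap at most $c$, the smallest search tree has worst-case size $2^{\Theta(c\log^2(n/c))}$ for all $1\le c\le n/5$.

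## 1. Introduction

A *branch and bound* algorithm for MCP selects a vertex and examines separately the cliques that contain it and those that avoid it. The algorithm is *coloring-based* if it abandons a subproblem only when a coloring shows that the best known clique cannot be improved there. This scheme goes back to Balas and Yu [2], and Section 6 states it precisely.

The *chromatic gap* is the error of the best coloring bound. Its maximum over all induced subgraphs is the *hereditary gap*. Graphs of hereditary gap zero are the perfect graphs, and on them a maximum clique and an optimal coloring stop the search at the root. At the other extreme are the graphs of Lavnikevich [17]. They have gap $n/5$, and each unit of gap doubles the search tree.

So what does one unit of gap cost? The question should be asked for the hereditary gap, because a small gap at the root may hide large gaps in the subproblems. If the coloring bound is never wrong by more than $c$, one might expect a tree of size $2^{O(c)}$, or at least $n^{O(c)}$. We prove the following, with logarithms to base 2.

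1. For every $n=5\cdot4^d$ there is a graph of hereditary gap 1 on which every coloring-based algorithm makes at least $n^{(1/16-o(1))\log n}$ calls (Proposition 6.4).
2. With hereditary gap 5, the same lower bound holds when the Lovász theta function replaces colorings (Proposition 6.4).
3. Fix $L\ge5$ and let $1\le c\le n/5$. Consider the $n$-vertex graphs of hereditary gap at most $c$ with no odd hole or odd antihole longer than $L$. In this class the smallest tree has worst-case size $2^{\Theta(c\log^2(n/c))}$ (Proposition 7.2).
4. If the stable number is at most 2, as it is in [17], then gap $\psi$ always admits a tree of size at most $4^\psi$ (Proposition 7.3).

The graphs in the first result are obtained from those of [17] by deleting edges.

## 2. Notations and Definitions

Graphs are finite and simple. We write $w(G)$, $\alpha(G)$ and $\chi(G)$ for the clique, stable and chromatic numbers, and $\overline G$ for the complement. A vertex set also denotes the subgraph it induces. In particular, $N(v)$ is the subgraph induced by the neighbors of $v$.

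The *chromatic gap* and the *hereditary gap* are

$$\psi(G)=\chi(G)-w(G),\qquad \psi^*(G)=\max_{S\subseteq V(G)}\psi(S).$$

Two disjoint vertex sets are *complete* to each other if all edges between them are present. The *join* $G_1+G_2$ consists of disjoint copies of $G_1$ and $G_2$ that are complete to each other. The parameters $w,\chi,\psi,\psi^*$ are additive under join. Joins and disjoint unions of perfect graphs are perfect. The join of $q$ five-cycles is denoted by $C_{5,q}$.

An *odd hole* is an induced odd cycle of length at least 5. An *odd antihole* is the complement of one.

**Proposition 2.1** (Strong Perfect Graph Theorem [6]). *A graph has $\psi^*=0$ if and only if it has no odd hole and no odd antihole.*

A *bound* is a graph parameter $u$ that equals 1 on a single vertex, is additive under join, and does not increase when vertices are deleted. Examples are $\chi$ and the Lovász number $\bar\vartheta(G)=\vartheta(\overline G)$, for which $\bar\vartheta(C_5)=\sqrt5$ (see [16]).

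## 3. Known Bounds on the Search Tree

We recall the closest results and the ideas that we borrow.

*Polynomial time.* Grötschel, Lovász and Schrijver [11] solved MCP on perfect graphs. Graphs with bounded $\psi^*$ were considered by Gyárfás [12] and by Scott and Seymour [20], from a structural point of view. The extreme values of the gap are studied in [13].

$2^{\Omega(n)}$ and $n^{\Omega(k)}$. Chvátal [7] proved exponential lower bounds for a class of recursive algorithms. Atserias et al. [1] proved an $n^{\Omega(k)}$ bound on regular resolution proofs that a graph has no $k$-clique. Both use random graphs, whose gap is unbounded.

$\Omega(2^{0.2n})$. Lavnikevich [17] proved this bound for coloring-based algorithms on $C_{5,q}$. Campos, Carmo and Nogueira [5] gave further hard instances. Basu et al. [3] used a similar sum of small graphs against linear programming bounds.

$O(4^g+n)$. Dey, Dubey, Molinaro and Shah [8] proved this bound for strong branching on vertex cover, where $g$ is the additive integrality gap. Proposition 7.3 adapts their argument to colorings.

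*Quasi-polynomial size.* Ehrenfeucht and Haussler [9] showed that a Boolean function with a small DNF and a small CNF has a decision tree of quasi-polynomial size. Jukna, Razborov, Savický and Wegener [14] used iterated functions to show that polynomial size is not always possible. Our construction is iterated in the same spirit. It uses the familiar fact that a minterm and a maxterm of a read-once formula share exactly one variable (see [15]). Our upper bound branches on a vertex that destroys many obstructions, as in [4, 10].

We know of no earlier superpolynomial lower bound, valid for optimal colorings and every vertex branching rule, on graphs of bounded hereditary gap.

## 4. The Partial Join Graph

We define graphs $F_d$ whose vertices are divided into two *sides* $A$ and $B$.

The graph $F_0$ is a five-cycle. Its side $A$ is a single vertex, the *apex*. Its side $B$ is the *path* formed by the other four vertices.

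For $d\ge1$, take four copies $F^{00},F^{01},F^{10},F^{11}$ of $F_{d-1}$. The copy $F^{ij}$ stands in row $i$ and column $j$ and has sides $A^{ij}$ and $B^{ij}$. Between every two distinct copies we add:

- all edges from the $A$-side of either copy to the $B$-side of the other;
- all edges between their $A$-sides, if they share a row;
- all edges between their $B$-sides, if they share a column.

The result is $F_d$, with sides $A=\bigcup A^{ij}$ and $B=\bigcup B^{ij}$.

Thus $F_d$ is a spanning subgraph of $C_{5,4^d}$. We call its $4^d$ copies of $F_0$ the *basic cycles*. A non-edge between $A$ and $B$ always lies inside a basic cycle. Two paths are either complete to each other or have no edge between them. A maximum clique of a side is called *full*.

**Proposition 4.1.** *The graph $F_d$ has the following properties.*

(a) *Both sides are perfect, $w(A)=2^d$ and $w(B)=2^{d+1}$.*

(b) *Each side has $2^d$ full cliques, no two of which meet the same basic cycle.*

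(c) *For two distinct basic cycles, either the apexes are nonadjacent or there is no edge between the paths.*

(d) *If $K_A\subseteq A$ and $K_B\subseteq B$ are cliques, at most one basic cycle meets both. If both are full, exactly one does, and it contains three vertices of $K_A\cup K_B$.*

**Proof.** For $d\ge1$, the side $A$ is the disjoint union of the two joins $A^{i0}+A^{i1}$. The side $B$ is the disjoint union of the two joins $B^{0j}+B^{1j}$. So the full cliques of $A$ are the unions of full cliques from the two copies in one row. The same holds for $B$ with columns. Induction gives (a) and (b).

Two distinct basic cycles lie in distinct copies at the stage where the edges between them are defined. These copies cannot share both a row and a column. This proves (c), which implies the first assertion of (d). The second assertion follows by induction, because every row has a copy in common with every column. ∎

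**Proposition 4.2.** *We have $\psi^*(F_d)=1$ and $w(F_d)=t_d$, where*

$$t_d=3\cdot2^d-1.$$

**Proof.** Let $S\subseteq V(F_d)$, and let $K_A$ and $K_B$ be maximum cliques of $S\cap A$ and $S\cap B$. Coloring the two perfect sides separately gives $\chi(S)\le|K_A|+|K_B|$.

By Proposition 4.1(d), all non-edges of $K_A\cup K_B$ contain the same apex. Hence $w(S)\ge|K_A|+|K_B|-1$, and $\psi(S)\le1$. A basic cycle attains equality.

Taking $S=V(F_d)$ gives $w(F_d)\ge t_d$. A larger clique would be the union of two full cliques. It would then contain three vertices of a five-cycle, which is impossible. ∎

**Proposition 4.3.** *Every odd hole and every odd antihole of $F_d$ has length 5.*

**Proof.** Let $H=\overline{F_d}$, and call its edges between $A$ and $B$ *cross edges*. They join each apex to the two middle vertices of its path. These two vertices are nonadjacent in $H$, so no cross edge lies in a triangle of $H$.

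Suppose that $Z$ is an odd hole or odd antihole of $F_d$ with $|Z|\ge7$. It meets both sides, since the sides are perfect. It is connected in $H$, so it contains a cross edge. If $Z$ is a hole of $F_d$, every edge of $H[Z]$ lies in a triangle, a contradiction. Thus $H[Z]$ is a cycle with a positive even number of cross edges.

By Proposition 4.1(c), any two cross edges either share an apex or have ends on the same side that are adjacent in $H$. Since $H[Z]$ has no chord, any two of its cross edges are consecutive in the cyclic order of the cross edges. So there are exactly two. Then $H[Z]$ consists of an induced path in $H[A]$ and an induced path in $H[B]$, and one of these has at most two vertices.

A path on five vertices is connected and has a connected complement. Both $H[A]$ and $H[B]$ are built by joins and disjoint unions from graphs on at most four vertices, so neither contains such an induced path. Therefore $|Z|\le2+4$, a contradiction. ∎

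## 5. Color-critical subgraphs

The join of a clique and a five-cycle is a color-critical graph of gap 1. We show that such a subgraph, with the largest possible clique number, survives the deletion of many vertices. We also show that selecting a vertex costs only one level of the construction.

For $X\subseteq V(F_h)$, let $F_h\langle X\rangle$ be the subgraph induced by the union of all full cliques, of either side, that avoid $X$.

**Proposition 5.1.** *If $|X|<2^h$, then $F_h\langle X\rangle$ has an induced subgraph $K+C_5$, where $K$ is a clique of order $t_h-2$.*

**Proof.** By Proposition 4.1(b), there are full cliques $K_A$ and $K_B$ that avoid every basic cycle meeting $X$. Let $Z$ be the unique basic cycle that meets both, and put $K=(K_A\cup K_B)\setminus Z$. By Proposition 4.1(d), $K$ is a clique of order $3\cdot2^h-3=t_h-2$.

A vertex of $K_A\setminus Z$ is adjacent to the apex of $Z$ and to its path. A vertex of $K_B\setminus Z$ is adjacent to the apex of $Z$ and to two vertices of its path, hence to the whole path. So $K$ is complete to $Z$.

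Finally, replacing the edge $K_B\cap Z$ by any other edge of the same path gives another full clique avoiding $X$. Thus all of $K\cup Z$ lies in $F_h\langle X\rangle$. ∎

**Proposition 5.2.** *Let $h\ge1$ and $|X|<2^{h-1}$, and let $v$ be any vertex of $F_h\langle X\rangle$. Then $F_h\langle X\rangle$ has an induced subgraph*

$$K+F_{h-1}\langle X'\rangle,$$

*where $|X'|\le|X|$ and $K$ is a clique of order $t_h-t_{h-1}$ containing $v$.*

**Proof.** By Proposition 4.1(b), each of the eight sets $A^{ij},B^{ij}$ has a full clique avoiding $X$. After exchanging rows or columns, we may assume that $v\in A^{00}$ or $v\in B^{11}$.

Choose full cliques $K_A$ of $A^{00}$ and $K_B$ of $B^{11}$ that avoid $X$, one of them containing $v$. This is possible because $v$ lies in a full clique of $F_h$ avoiding $X$. Their union $K$ is a clique of order $3\cdot2^{h-1}=t_h-t_{h-1}$.

The copy $F^{01}$ shares a row with $F^{00}$ and a column with $F^{11}$. So $K$ is complete to $F^{01}$. Put $X'=X\cap V(F^{01})$.

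Every full clique of $A^{01}$ avoiding $X'$ forms with $K_A$ a full clique of $A$ avoiding $X$. The same holds for $B^{01}$ and $K_B$. Such cliques exist on both sides, so both $K$ and $F^{01}\langle X'\rangle$ lie in $F_h\langle X\rangle$. ∎

## 6. The maximum clique algorithm and its lower bound

The following is a condensed form of the scheme in [17]. The variable `best` starts as the order of some clique of $G$, and the first call is `EXACT_MC(G, 0)`.

```
EXACT_MC(subgraph P, int level) {
    if (P is empty) { best = max(best, level); return; }
    color P, by any rule, with classes C_1, ..., C_k;
    while (level + k > best) {
        choose v in C_k, by any rule;
        EXACT_MC(neighbors of v in P, level + 1);
        delete v from P and from C_k;
        if (C_k is empty) k = k - 1;
    }
}
```

For a bound $u$ and an integer *target* $t\ge w(G)$, define the number of leaves of the smallest search tree by

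$$T_u(G,t)=\begin{cases}1,&u(G)<t+1,\\[2pt] \min\limits_{v}\big[T_u(G-v,t)+T_u(N(v),t-1)\big],&\text{otherwise.}\end{cases}\tag{1}$$

In both cases, every vertex $v$ satisfies

$$T_u(G,t)\le T_u(G-v,t)+T_u(N(v),t-1).\tag{2}$$

We write $T_u(G)=T_u(G,w(G))$ and omit the subscript when $u=\chi$.

**Proposition 6.1.** *Every run of EXACT_MC on $G$ makes at least $T(G)$ calls. Equality holds for a maximum initial clique and suitable colorings.*

**Proof.** Consider a call on $P$ and put $t=w(G)-\mathit{level}$. Since $\mathit{best}\le w(G)$, the vertices left when the call ends are $t$-colorable. Apply (2) to the branching vertices in order. By induction, this call and its descendants number at least $T(P,t)$.

For equality, use an optimal coloring when $\chi(P)\le t$. Otherwise, delete successive minimizing vertices $v_1,\dots,v_r$ of (1) until the chromatic number falls to $t$. Color the remaining graph with $t$ colors and append the classes $\{v_r\},\dots,\{v_1\}$. ∎

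**Proposition 6.2.** *Suppose that $G$ has an induced subgraph $K+G'$, where $K$ is a possibly empty clique. If $t\ge w(G)$ and $t'\ge t-|K|$, then $T_u(G,t)\ge T_u(G',t')$.*

**Proof.** We use induction on the order of $G$. If $u(G)<t+1$, then $u(G')\le u(G)-|K|<t'+1$, and both sides equal 1. Otherwise let $v$ attain the minimum in (1).

If $v\notin K\cup V(G')$, apply induction to $G-v$. If $v\in K$, apply it to $N(v)$, which contains $(K-v)+G'$. If $v\in V(G')$, apply it to both terms and then use (2) in $G'$. ∎

Put $k=\lfloor d/2\rfloor$ and

$$M_d=2\binom{k+2^{d-k}-1}{k}\ \ge\ \frac{2^{1+k(d-k)}}{k!}.$$

The estimates $k!\le k^k$ and $k!\le2^{k(k-1)/2}$ give, respectively,

$$\log M_d\ge \frac{d^2}{4}-O(d\log d),\qquad \log M_d\ge\frac{d^2+7}{8}\quad\text{for all }d\ge0.\tag{3}$$

**Proposition 6.3.** *Let $u$ be a bound with $\delta=u(C_5)-2>0$, and put $c_0=\lceil1/\delta\rceil$. If $F_{d,c}$ is the join of $c$ copies of $F_d$, then*

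$$T_u(F_{d,c})\ge M_d^{\,c-c_0+1}.$$

For $u=\chi$ and $d=0$, this is the bound $2^c$ of [17].

**Proof.** Put $g=d-k$ and $s=2^g-1$. A *part* is one of the following:

- a five-cycle, with target 2 and weight 2;
- a graph $F_h\langle X\rangle$ with $g\le h\le d$ and $|X|\le s$, with target $t_h$ and weight
$$2\binom{(h-g)+(s-|X|)}{h-g}.$$

Every part has weight at most $M_d$ and clique number at most its target. A *position* is a join $P=P_1+\dots+P_r$ of parts, where $r\ge0$. Let $t(P)$ be the sum of their targets and $\Phi(P)$ the product of their weights. We prove, by induction on the order of $P$, that

$$T_u(P,t(P))\ge \Phi(P)\,M_d^{\,1-c_0}.\tag{4}$$

If $r<c_0$, the right side is at most 1. So let $r\ge c_0$.

*Step 1: exhausted parts.* A part with $h=g$ or $|X|=s$ has weight 2. Since $s<2^h$, Proposition 5.1 applies to it. Replace it by a five-cycle. This preserves $\Phi$ and does not increase the order. By Proposition 6.2, it does not increase the left side of (4). We may therefore assume that every part of the second kind has $h>g$ and $|X|<s$.

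*Step 2: the position cannot be pruned.* By Proposition 5.1, the value of $u$ on each part exceeds its target by at least $\delta$. Hence $u(P)\ge t(P)+r\delta\ge t(P)+1$. So the second case of (1) applies. Let $v$ attain the minimum, say $v\in P_1$, and put $R=P_2+\dots+P_r$.

*Step 3: $P_1$ is a five-cycle.* Then $P-v$ contains $K_2+R$, and $N(v)$ contains $K_1+R$. By Proposition 6.2, both terms of (1) are at least $T_u(R,t(R))$. Since $\Phi(P)=2\Phi(R)$, induction gives (4).

*Step 4: $P_1=F_h\langle X\rangle$.* The graph $P-v$ contains the position

$$P'=F_h\langle X\cup\{v\}\rangle+R,\qquad t(P')=t(P).$$

We have $|X|<2^g\le2^{h-1}$, so Proposition 5.2 applies. It shows that $N(v)$ contains $(K-v)+P''$, where

$$P''=F_{h-1}\langle X'\rangle+R,\qquad t(P'')=t(P)-|K|.$$

By Proposition 6.2,

$$T_u(P,t(P))\ge T_u(P',t(P'))+T_u(P'',t(P'')).$$

Both positions have fewer vertices than $P$. Since $|X'|\le|X|$, Pascal's rule gives $\Phi(P')+\Phi(P'')\ge\Phi(P)$. This proves (4).

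Finally, $F_{d,c}$ contains the join of $c$ parts $F_d\langle\emptyset\rangle$. This position has weight $M_d^c$ and target $ct_d=w(F_{d,c})$. ∎

**Proposition 6.4.** *Let $d\to\infty$, and let $n$ denote the order of the graph in question.*

(a) *The graph $F_d$ has hereditary gap 1, and every run of EXACT_MC on it makes at least $n^{(1/16-o(1))\log n}$ calls.*

(b) *The graph $F_{d,5}$ has hereditary gap 5, and $T_{\bar\vartheta}(F_{d,5})\ge n^{(1/16-o(1))\log n}$.*

**Proof.** The gaps follow from Proposition 4.2. We have $c_0=1$ for $\chi$, and $c_0=\lceil1/(\sqrt5-2)\rceil=5$ for $\bar\vartheta$. In both cases Proposition 6.3 gives the lower bound $M_d$. Now use (3) with $d=\frac12\log n-O(1)$, and Proposition 6.1 for (a). ∎

**Remark (splitting joins).** The graph $C_{5,q}$ becomes easy if the algorithm may solve the two sides of a join separately. The graph $F_d$ does not. For $G=G_1+G_2$ with both graphs nonempty, add to the minimum in (1) all sums $T(G_1,\tau_1)+T(G_2,\tau_2)$ with $\tau_i\ge w(G_i)$ and $\tau_1+\tau_2\le t$.

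Proposition 6.2 remains true. If a split attains the minimum, apply induction in each $G_i$ to its share of $K+G'$. When $G'$ meets both, this gives an allowed split of $G'$. When $G'$ lies in $G_1$, the first term suffices, since $\tau_2\ge|K\cap V(G_2)|$.

For $c=1$, no position left after Step 1 can be split, because its complement is connected. This is clear for a five-cycle. In $F_h\langle X\rangle$ both rows of $A$ and both columns of $B$ are nonempty, and Proposition 5.1 supplies a non-edge between the sides. So the proof of Proposition 6.3 still gives $T(F_d)\ge M_d$.

## 7. Upper bounds

**Proposition 7.1.** *Let $L\ge5$ and $1\le c\le n/5$. Suppose that $G$ has order $n$, that $\psi^*(G)\le c$, and that $G$ has no odd hole or odd antihole longer than $L$. Then*

$$T(G)\le2^{O(L^2c\log^2(n/c))}.$$

**Proof.** Put $\Delta=n/c\ge5$, and call odd holes and odd antiholes *obstructions*. Treat each subproblem $P$ by the first rule that applies.

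1. If a vertex has at least $\Delta$ non-neighbors in $P$, branch on it.
2. If $P$ has an obstruction, branch on a vertex $v$ for which $N(v)$ has the fewest obstructions.
3. Otherwise stop. By Proposition 2.1, $\chi(P)=w(P)$, which is at most the target.

Call the passage from $P$ to $N(v)$ an *inclusion*. We bound the number of inclusions on a path from the root to a leaf. Rule 1 accounts for at most $c$ of them, since each removes at least $\Delta$ vertices.

Once Rule 1 fails, it fails in all later subproblems. Each obstruction has a spanning path in $\overline P$, and $\overline P$ now has maximum degree below $\Delta$. So there are at most $n\Delta^L=c\Delta^{L+1}$ obstructions.

When Rule 2 applies, take a maximal family of disjoint obstructions that are pairwise complete. Each has gap at least 1, so the family has at most $c$ members. Its union $U$ has at most $cL$ vertices. By maximality, no obstruction lies in $N(v)$ for every $v\in U$. Hence the inclusion of some vertex of $U$ destroys at least a fraction $1/(cL)$ of all obstructions. The vertex chosen by Rule 2 does at least as well.

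Deleting vertices creates no obstructions. After $\lceil cL(L+1)\ln\Delta\rceil$ inclusions under Rule 2, at most $c$ obstructions remain, and every further inclusion destroys at least one. So a path has at most

$$m=2c+\lceil cL(L+1)\ln\Delta\rceil$$

inclusions. It has length at most $n$ and is determined by the places of its inclusions. By (2),

$$T(G)\le\sum_{j\le m}\binom nj\le\Delta^m(1+1/\Delta)^n\le\Delta^me^c.\qquad∎$$

**Proposition 7.2.** *Fix $L\ge5$. For integers $1\le c\le n/5$, the maximum of $T(G)$ over the graphs of Proposition 7.1 is*

$$2^{\Theta(c\log^2(n/c))},$$

*with constants depending only on $L$.*

**Proof.** Only the lower bound remains. Choose the largest $d$ with $5c\cdot4^d\le n$. Add isolated vertices to $F_{d,c}$ to obtain a graph $G$ of order $n$. Then $\psi^*(G)=c$.

An obstruction and its complement are both connected, so every obstruction of $G$ lies in one copy of $F_d$. It has length 5 by Proposition 4.3.

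We have $\log(n/c)\le2d+5$ and $(2d+5)^2\le8(d^2+7)$. Propositions 6.2 and 6.3, together with (3), give

$$\log T(G)\ge\frac{c(d^2+7)}8\ge\frac c{64}\log^2(n/c).\qquad∎$$

The graphs $C_{5,q}$ have stable number 2. For such graphs the gap alone bounds the size of the tree.

**Proposition 7.3.** *If $\alpha(G)\le2$, then $T(G)\le4^{\psi(G)}$.*

**Proof.** For an induced subgraph $P$, let $\lambda(P)$ be the maximum of $\sum x_v$ subject to $0\le x_v\le1$ and $x_v+x_y\le1$ for all non-edges $vy$. Color classes have at most two vertices, so

$$\lambda(P)\le\chi(P)=|P|-\nu(\overline P),$$

where $\nu$ is the matching number. Call $e=\chi(P)-t$ the *excess* of the subproblem $(P,t)$. Branching never increases it. Suppose that $e\ge1$.

*Case 1: $\lambda(P)<\chi(P)$.* Let $D$ be the set of vertices missed by some maximum matching of $\overline P$. Let $E$ be the set of other vertices with a neighbor in $D$ in $\overline P$, and let $C$ be the rest.

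Suppose that $D$ is stable in $\overline P$. The Gallai–Edmonds theorem [18] then gives $\nu(\overline P)=|E|+|C|/2$. The values $1,0,\frac12$ on $D,E,C$ form a feasible solution of value $\chi(P)$, a contradiction.

So $D$ has two vertices $v,y$ that are nonadjacent in $P$. Deleting either of them lowers $\chi(P)$. Since $P-y$ contains $\{v\}+N(v)$, we get $\chi(N(v))\le\chi(P)-2$. Thus branching on $v$ lowers the excess in both children.

*Case 2: $\lambda(P)=\chi(P)$.* No optimal solution is integral, because $\lambda(P)>t\ge w(P)$. By Picard and Queyranne [19], a single optimal solution is integral at every vertex at which some optimal solution is integral. Hence some vertex $v$ is fractional in all optimal solutions. This gives

$$\lambda(P-v)<\chi(P),\qquad\lambda(N(v))<\chi(P)-1.$$

After branching on $v$, each child either has smaller excess or falls under Case 1.

In both cases the subproblem is replaced by at most four subproblems of smaller excess. Induction on the excess completes the proof. ∎

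## 8. Summary of the results

**Table 8-1. Worst-case size of the smallest coloring-based search tree.** Here $1\le c\le n/5$ and $L\ge5$ is fixed.

| Graphs of order $n$ | Lower bound | Upper bound |
|---|---|---|
| $\psi^*=0$ | $1$ | $1$ |
| $\alpha\le2$ and $\psi\le c$ | $2^c$ [17] | $4^c$ |
| $\psi^*\le c$, odd holes and antiholes of length at most $L$ | $2^{\Omega(c\log^2(n/c))}$ | $2^{O(c\log^2(n/c))}$ |
| $\psi^*\le c$ | $2^{\Omega(c\log^2(n/c))}$ | no matching bound proved |

We do not know whether the length restriction can be removed from Proposition 7.1.

The lower bounds concern the search trees defined in Section 6. They do not cover algorithms that store and reuse solved subproblems, or pruning rules that are exact on the five-cycle. In particular, they do not decide whether MCP can be solved in polynomial time on graphs of hereditary gap one.
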